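# A linear lower bound on the number of orientation wheels

Claude

*Autonomous unpublished manuscript*

### — Ground states of holomorphic coverings in a polygonal hypercolumn —

**ABSTRACT**

In Yamagishi's model of the visual cortex, a hypercolumn with $N$ orientation modules is an $N$-sheeted holomorphic covering $\Phi$ of a retinal patch, and orientation wheels arise at branch points. An estimate that ignores how the energy depends on their positions predicts one or two wheels for all large $N$. We restore this dependence for the retinotopic energy $\int|\Phi'|^4$, with a round retinal patch. In a round hypercolumn the ground state has a single wheel. In a square, or any other convex polygon, we prove that every ground state with $N\ge2$ has at least $cN$ distinct branch points, where $c>0$ depends only on the shape. This order is optimal. The branch points also cannot gather into boundedly many shrinking clusters. The proofs start from a sharp perimeter inequality for branched coverings.

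## 1 Introduction

Orientation preference in the primary visual cortex turns around isolated singular points, a few per hypercolumn. Yamagishi (1996, called Y below) proposed a topological explanation. If $N$ orientation modules each carry a copy of one retinal patch, the map from cortex to retina is a covering of degree $N$, and the Riemann–Hurwitz formula forces it to branch. Y then counted coverings and found that, over a wide range of parameters, the most probable ones have one or two wheels however large $N$ is.

That count rests on two simplifications. The energy is replaced by a constant per branch point, and the branch points of each connected block are assumed to merge into one wheel. We ask whether the conclusion can be strengthened to a statement about true ground states of the retinotopic energy. The answer depends on the shape of the hypercolumn. For the square used in Y, the number of wheels has the largest order that topology allows.

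The closest mathematical results concern the disc, where the coverings are finite Blaschke products. Baranov, Dyutin, Kayumov and Nasyrov (2026) determine the order of their least Besov norms, which gives the order $N^3$ for our least energy. They also show that $z^N$ minimizes the Bloch seminorm. Kalaj (2024) shows that $z^N$ has the largest sublevel sets, and Crane (2004) proves related area inequalities for polynomials. In these results powers are extremal, exactly or in order of magnitude. We know of no earlier lower bound on the number of distinct critical points of a minimizer.

The model is fixed in §2. In §3 we bound the energy below in terms of the perimeter, with the sharp constant and all cases of equality. We show that convex polygons attain the bound up to a relative error $O(1/N)$, and deduce that their branch points cannot cluster. The main result, the linear lower bound, is proved in §4. Its scope is discussed in §5.

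## 2 Definition of orientation wheels

Let $F\subset\mathbb C$ be the hypercolumn and $P$ its perimeter. A *covering of degree $N$* is a proper holomorphic map $\Phi$ of degree $N$ from $F$ onto the unit disc $\mathbb D$. A *wheel* is a point with ramification index $b(z)\ge2$, and $m(\Phi)$ is the number of wheels. With $\chi$ the Euler characteristic of $F$, the Riemann–Hurwitz formula reads
$$\sum_{z\in F}(b(z)-1)=N-\chi. \tag{1}$$

In §3.2 of Y the energy is proportional to $\int|J(v)|\,[(\partial v)^2+g_1(\partial w_{\mathcal O})^2]$, where $v$ is the retinal position, $J$ its Jacobian and $w_{\mathcal O}$ the orientation label. The second term lives on module boundaries and needs a regularization. We omit it. For holomorphic $v=\Phi$ the first term is twice
$$\mathcal E[\Phi]=\int_F|\Phi'|^4\,d^2z .$$

Y pictures the retinal patch as a square, but uses only its topology. A square patch would give infinite energy. Indeed, if a square covers a square $N\ge2$ times, some point $z_0$ inside a side goes to a corner, and there $|\Phi'|^4\asymp|z-z_0|^{-2}$.

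We write $\rho=|\Phi'|$ on $\partial F$. This is the rate at which $\arg\Phi$ increases, so $\int\rho\,ds=2\pi N$.

Suppose $F$ is a convex polygon and $f_0:\mathbb D\to F$ is conformal. Then $B=\Phi\circ f_0$ is a Blaschke product of degree $N$. By the Schwarz–Christoffel formula, $1/f_0'$ is bounded and $\Phi'$ is continuous on $\overline F$. On $\partial F$ it vanishes only at the corners, like a power of the distance. Across each side, $\Phi$ continues meromorphically by reflection.

A covering is *stationary* if the first variation of $\mathcal E$ vanishes among coverings of its degree. It is a *ground state* if it minimizes $\mathcal E$ among them. Ground states exist. A minimizing sequence has a subsequence for which $B$ converges locally uniformly to a Blaschke product of degree at most $N$. The functions $|\Phi'|^2$ are bounded in $L^2$, hence uniformly integrable, so the identity $\int|\Phi'|^2=\pi N$ passes to the limit. The limit therefore has degree $N$, and it is a minimizer by Fatou's lemma.

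Below, $c$ and $C$ denote positive constants independent of $N$.

## 3 Role of the perimeter

### 3.1 A sharp lower bound for the energy

As an example, $z^N$ on the unit disc has energy $\pi N^4/(2N-1)$, almost all of it within $O(1/N)$ of the boundary. This suggests that the perimeter controls the energy. We measure the unevenness of $\rho$ by the relative entropy
$$\mathcal H=\int_{\partial F}\frac{\rho}{2\pi N}\log\frac{P\rho}{2\pi N}\,ds\ \ge0 .$$

**Theorem 1.** *Let $F$ be a convex polygon, or a bounded open set bounded by finitely many disjoint analytic Jordan curves. Every covering of degree $N$ satisfies*
$$\mathcal E[\Phi]\ \ge\ \frac{4\pi^3N^4}{(2N-\chi)P^2}\;e^{2\mathcal H}. \tag{2}$$
*The value $4\pi^3N^4/((2N-\chi)P^2)$ is attained exactly when $F$ consists of congruent discs $|z-z_j|<r$, on which $\Phi=e^{i\gamma_j}((z-z_j)/r)^{N/\chi}$.*

*Proof.* The product over a fibre, $\Delta(w)=\prod_{\Phi(z)=w}\Phi'(z)$, is holomorphic in $\mathbb D$. A point of index $b$ contributes a zero of order $b-1$, so by (1) there are $N-\chi$ zeros. Put
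$$U(t)=\frac1{2\pi N}\int_0^{2\pi}\log|\Delta(te^{i\theta})|\,d\theta,\qquad \alpha=1-\frac\chi N .$$
Corners cause only logarithmic singularities, so $U$ is continuous at $t=1$. Jensen's formula gives $U(t)\ge U(1)+\alpha\log t$. Changing variables and using the convexity of the exponential,
$$\mathcal E=\int_{\mathbb D}\sum_{\Phi(z)=w}|\Phi'(z)|^2\,d^2w\ \ge\ 2\pi N\int_0^1e^{2U(t)}\,t\,dt\ \ge\ \frac{\pi N}{1+\alpha}\,e^{2U(1)} .$$
Since $U(1)=(2\pi N)^{-1}\int\rho\log\rho\,ds=\log(2\pi N/P)+\mathcal H$, this is (2).

If the stated value is attained, every step is an equality and $|\Phi'|=(2\pi N/P)|\Phi|^\alpha$. At a zero of $\Phi$ of order $b$ this forces $\alpha=1-1/b$. A local root $\Phi^{1/b}$ then has derivative of constant modulus $2\pi N/(Pb)$, so it is affine. Every component contains a zero, and properness gives the stated form. The converse is a direct computation. ∎

In particular, for $N\ge2$ the ground state of a round hypercolumn is one central wheel.

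### 3.2 A trial state for polygons

**Theorem 2.** *In a convex polygon the ground state energy is $2\pi^3N^3/P^2+O(N^2)$.*

*Proof.* The lower bound follows from (2). For the upper bound let $N$ be large, and dilate $F$ so that $P=2\pi N$. Since $\mathcal EP^2$ is invariant, we need a covering with $\mathcal E\le\pi N/2+C$.

Let $d(z)$ be the distance to $\partial F$, and let $r(z)$ be $1$ plus the distance to the nearest corner. The measure $\mu=-\nabla^2d/2\pi$ has mass $N$. It lives on the ridge of $d$, a tree of segments whose leaves are the corners, and has a constant positive density on each edge. It is the mother body of Gustafsson (1998). If $g$ is the Green function of $F$, then $d(z)=\int g(z,t)\,d\mu(t)$. Comparison with supporting half-planes gives
$$g(z,t)\le \frac{2\min(d(z),d(t))}{|z-t|}. \tag{3}$$

We discretize $\mu$ in the manner usual for subharmonic functions (cf. Yulmukhametov, 1985). Cut each edge into cells of mass $1$, starting from the corner if the edge has one, and put a zero at the midpoint of each cell. The leftover pieces have bounded integer total mass. Put that many extra zeros at an inner vertex of the ridge. Let $\Phi$ be a covering with these $N$ zeros $t$, and set $G=-\log|\Phi|=\sum_t g(\cdot,t)$.

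Number the midpoints $t_k$ by increasing $d$, so that $d(t_k)\ge ck$. Every zero has $d(t)\ge c\,r(t)$. Hence, for a small fixed $\theta>0$, every zero $t$ and every $z$ in $\Omega=\{d\le\theta r\}$ satisfy
$$|z-t|\ge c\,(r(z)+d(t)). \tag{4}$$
Thus $g(z,\cdot)$ is positive and harmonic in a disc of radius $c\,d(t_k)$ about $t_k$. For $k$ larger than a fixed $k_0$, the midpoint rule gives
$$\Big|g(z,t_k)-\int_{\text{cell }k}g(z,t)\,d\mu(t)\Big|\le \frac{C\,g(z,t_k)}{d(t_k)^2}. \tag{5}$$

We use (5) in two ways. First, (3) and (4) give $g(z,t)\le Cd(z)$ for every zero, so $G\le Cd$ in $\Omega$. The Schwarz–Pick bound $|\Phi'|\le(1-|\Phi|^2)/d\le\min(2G,1)/d$ then shows that $|\Phi'|\le C$ throughout $F$.

Second, let $z\in\Omega$ have $r=r(z)$ larger than a suitable constant. Treating separately the first $k_0$ cells, the other cells, and the leftovers with the extra zeros, we get
$$|G-d|\le C\Big(\frac1r+\sum_k\frac1{k(r+k)}+\frac rN\Big)\le C\Big(r^{-1/2}+\frac rN\Big).$$
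In this region $G-d$ is harmonic and vanishes on $\partial F$, so it extends by odd reflection. Use coordinates $x\in\partial F$ and $y$ along the inner normal. The interior gradient estimate gives
$$|\nabla(G-d)|\le\beta(x):=C\,(r(x)^{-3/2}+N^{-1})\le\tfrac12$$
for $y\le\theta r(x)/4$ and $r(x)\ge r_0$, with $r_0$ a large constant. Since $|\Phi'|=e^{-G}|\nabla G|$, this layer has energy at most
$$\int_{r(x)\ge r_0}\int_0^\infty(1+\beta)^4e^{-4(1-\beta)y}\,dy\,dx\le\int_{\partial F}\Big(\frac14+C\beta\Big)dx\le\frac{\pi N}2+C .$$

Points with bounded $r$ contribute $O(1)$. At any remaining point, $d(z)\ge c\,r(z)$. The edge from the nearest corner carries at least $c\,r(z)$ zeros with $d(t)\ge c\,r(z)$ and $|t-z|\le Cr(z)$. By concavity of $d$ they lie at bounded hyperbolic distance from $z$. Each therefore contributes at least $c$ to $G$ on the disc of radius $d(z)/2$ about $z$. Cauchy's estimate gives $|\Phi'(z)|\le Ce^{-c\,r(z)}$, and these points also contribute $O(1)$. ∎

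### 3.3 Spreading of the branch points

One might hope to keep a bounded number of wheels by counting a small cluster of branch points as one wheel. This fails for all states of nearly minimal energy.

**Theorem 3.** *Let $F$ be a fixed convex polygon, and let coverings of degrees $N\to\infty$ satisfy $\mathcal E\le(1+o(1))\,2\pi^3N^3/P^2$. Let $\xi$ be a corner, and let $0<r_1<r_2$ be smaller than its distance to the other corners. Then*
$$\liminf_{N\to\infty}\ \frac1N\sum_{r_1<|z-\xi|<r_2}(b(z)-1)>0 .$$
*In particular, boundedly many discs with radii tending to zero cannot contain all the branch points.*

*Proof.* By (2), $\mathcal H\to0$. Pinsker's inequality gives $\rho/2\pi N\to1/P$ in $L^1(ds)$.

Let $w_j$ be the zeros of $B=\Phi\circ f_0$. On the unit circle,
$$|B'|=\sum_j\frac{1-|w_j|^2}{|w-w_j|^2},\qquad B'=\frac{B\,|B'|}{w}.$$
If all $1-|w_j|\le N^{-3}$, almost all the mass of $|B'|\,|dw|$ would lie on $N$ arcs of length $N^{-2}$. Their images have total length $o(1)$, contradicting the $L^1$ convergence. So $|B'|\ge N^{-3}/2$. Also $\log|B'|=\log\rho+\log|f_0'|$, and $\int\log^+\rho\,ds=O(\log N)$ by Jensen's inequality. Hence $\log|B'|$ has norm $O(\log N)$ in $L^1(ds)$.

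For $h$ holomorphic near $\overline F$, the argument principle and an integration by parts give
$$\sum_z(b(z)-1)h(z)=\frac1{2\pi i}\oint (h\circ f_0)\,d\log B'=\frac1{2\pi}\int h\rho\,ds+O(\log N).$$
Let $\nu$ be any weak limit point of $N^{-1}\sum(b(z)-1)\delta_z$. It follows that, for $\zeta\notin\overline F$,
$$\int\frac{d\nu(z)}{(\zeta-z)^2}=\frac1P\int_{\partial F}\frac{ds}{(\zeta-z)^2}=\frac1P\sum_j\frac{\bar\tau_{j-1}-\bar\tau_j}{\zeta-\xi_j},$$
where $\tau_{j-1}\ne\tau_j$ are the unit tangents before and after the corner $\xi_j$.

If $\nu$ vanished on the open annulus, this identity would continue analytically to the whole annulus. There the left side would have a single-valued primitive, while the right side has a nonzero period. So every limit point gives the annulus positive mass, which proves the theorem. ∎

## 4 Number of wheels

**Theorem 4.** *For every convex polygon $F$ and every $K>0$ there is $c=c(F,K)>0$ with the following property. Every stationary covering of degree $N\ge2$ with $\mathcal E\le2\pi^3N^3/P^2+KN^2$ satisfies*
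$$cN\le m(\Phi)\le N-1 .$$
*By Theorem 2, this applies to all ground states, with $c$ depending only on $F$.*

The upper bound is (1). For the lower bound we use the Schwarzian derivative
$$S=S_\Phi=(\Phi''/\Phi')'-\tfrac12(\Phi''/\Phi')^2,$$
which has a double pole at each wheel regardless of its index. With few wheels, $S'$ is governed by a rational function of low degree, so $\log|S'|$ varies slowly. We shall find a boundary point where $|S'|=\eta$ is small, and around which $\Phi$ is within about $\eta$ of a periodic state. Stationarity will then force $|S'|$ to be at most about $\eta^2$ at that point.

Suppose, then, that $m/N\to0$ along a sequence of coverings satisfying the hypotheses. Since $m\ge1$, we have $N\to\infty$. All limits refer to this sequence.

### 4.1 Plane waves along a side

Dilate $F$ so that $P=2\pi N$. Then $\mathcal E\le\pi N/2+C$, while (2) gives $\mathcal E\ge\frac{\pi N}2(1+2\mathcal H)$. Hence
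$$\int_{\partial F}(\rho\log\rho-\rho+1)\,ds\le C. \tag{6}$$
The integrand is nonnegative. We call its integral over an arc the *excess* of the arc. The *frame* at a point of a side is the Euclidean coordinate $z=x+iy$ centred there, with the side real and $F$ above it.

**Lemma 1.** *Take straight boundary segments whose lengths tend to infinity and whose excesses tend to zero. In the frames at their centres, $\Phi(z)/\Phi(0)\to e^{iz}$ locally uniformly in $\mathbb C$. In particular $S(0)\to\frac12$ and $S'(0)\to0$.*

*Proof.* We have $\rho\to1$ in $L^1_{\rm loc}(\mathbb R)$, so $\Phi(x)/\Phi(0)=\exp(i\int_0^x\rho)\to e^{ix}$ locally uniformly on $\mathbb R$. The difference $\Phi(z)/\Phi(0)-e^{iz}$ is bounded by $2$ in each fixed upper half-disc. The two-constants theorem extends the convergence to compact subsets of the closed upper half-plane. Reflection gives the rest. ∎

Put $n=m+\log N$ and $\epsilon=(n/N)^{1/4}$, so that $\epsilon\to0$ and $\epsilon N\ge N^{3/4}$. Fix a side. By (6), its middle third contains an interval of length $5\epsilon N$ and excess $O(\epsilon)$. Let $I$ be the middle fifth of that interval. Lemma 1 holds uniformly at boundary points within $\epsilon N$ of $I$. Together with Cauchy's estimate, it gives, in the frame at any point of $I$,
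$$|\Phi'(z)|\le C/(1+y)\qquad(z\in F,\ |z|\le\epsilon N). \tag{7}$$

Fix a conformal map of the original polygon onto the upper half-plane $\mathbb H$, sending the midpoint of another side to $\infty$. Dilate its source and target together to obtain $\phi:F\to\mathbb H$, and let $f=\phi^{-1}$. Within distance $cN$ of the middle third, $\phi$ extends by reflection to a uniformly bi-Lipschitz map.

The function $f''/f'$ is real rational of bounded degree, by the Schwarz–Christoffel formula. The function $S_{\Phi\circ f}$ is real rational, with $2m$ double poles, and vanishes at infinity. Put $Q_0=S_{\Phi\circ f}-S_f$. The chain rule gives $Q_0=(S\circ f)f'^2$, and so
$$Q:=(S'\circ f)\,f'^3=Q_0'-2Q_0\,f''/f'$$
is a real rational function of degree at most $Cn$.

### 4.2 Choice of a base point

**Lemma 2.** *There are a point of $I$ and a radius $R$ such that, in the frame at that point, $\eta=|S'(0)|$ and $L=\log(1/\eta)$ satisfy*
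$$0<\eta\to0,\qquad R/L\to\infty,\qquad R\le2L^2,\qquad R=o(\epsilon N),\qquad \max_{|z|=R}|S'|\le\eta^{1-o(1)} .$$

*Proof.* (a) *$S'$ is rarely very small.* Take a corner $\xi$ and the upper semicircles $|w-\phi(\xi)|=s$, with $c_1N\le s\le2c_1N$ and $c_1$ small and fixed. On them $|f'|\asymp1$. Their images have length $O(N)$ and join the two sides that meet at $\xi$.

By (6), all boundary points outside a set of length $O(N^{2/3})$ are centres of straight segments of length $N^{1/3}$ and excess at most $N^{-1/3}$. So for at least half of the values of $s$, Lemma 1 applies at both ends. In one fixed frame, the end values of $S$ are then $\bar\tau_1^2/2+o(1)$ and $\bar\tau_2^2/2+o(1)$, where $\tau_1,\tau_2$ are the unit tangents of the two sides. Since $\tau_1^2\neq\tau_2^2$, we get $\sup|Q|\ge c/N$ on each of these semicircles.

Write $Q=\gamma\prod_p l_p^{\pm1}$ over its finite zeros and poles, where $l_p(w)=(w-p)/(N+|p|)$. For $|w|\le CN$ each $l_p$ is bounded. On a semicircle,
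$$|l_p|\ge\frac{\big|s-|p-\phi(\xi)|\big|}{N+|p|},$$
and the logarithm of the right side has mean at least $-C$ over the selected values of $s$. Hence $\log|\gamma|\ge-Cn$.

Each $\log^+(1/|l_p|)$ has bounded mean over the image of the middle third. So $\log^+(1/|S'|)$ has mean at most $Cn$ over the middle third. Outside a subset of length $C\epsilon^2N$ we therefore have
$$\log(1/|S'|)\le\epsilon^2N. \tag{8}$$

(b) *$Q$ usually varies slowly.* We use the classical weak-type theorem for Poisson and conjugate Poisson integrals (Garnett, 1981, Chapters I and III). For a finite positive measure $\nu$ on $\mathbb R$, it states that
$$\Big|\Big\{x:\ \sup_{y>0}\Big|\int\frac{d\nu(t)}{x+iy-t}\Big|>\epsilon\Big\}\Big|\le \frac{C\,\nu(\mathbb R)}{\epsilon}.$$
Put $\tilde p=\operatorname{Re}p-i|\operatorname{Im}p|$. In $\mathbb H$, the function $1/(w-\tilde p)$ is the Cauchy integral of a probability measure. So for real $x$ outside a set of length $Cn/\epsilon=C\epsilon^3N$,
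$$\sup_{y>0}\Big|\sum_p\frac1{x+iy-\tilde p}\Big|\le\epsilon, \tag{9}$$
both for the sum over zeros and for the sum over poles, with multiplicities.

Since $|I|=\epsilon N$, some point of $I$ satisfies (8) and has its image satisfying (9). Use its frame, and translate $\phi$ so that $\phi(0)=0$. Then $L\le\epsilon^2N$, so $\eta>0$. Lemma 1 gives $\eta\to0$.

Consider either the zeros or the poles, and let $s>0$. The imaginary part of (9) at $y=s$ gives $\#\{|p|\le s\}\le4\epsilon s$. Integrating this bound,
$$\sum_{|p|\le s}\log\frac s{|p|}\le4\epsilon s,\qquad \sum_{|p|>s}\frac1{|p|^2}\le\frac{8\epsilon}s .$$
The terms of (9) with $|p|\le s$ contribute at most $4\epsilon$ at $y=s$. For the others, $|1/\tilde p+1/(is-\tilde p)|\le s/|p|^2$. Since $Q$ is real, it follows that
$$\Big|\sum_{|p|>s}\frac1p\Big|=\Big|\operatorname{Re}\sum_{|p|>s}\frac1{\tilde p}\Big|\le C\epsilon .$$
Now write $Q(w)/Q(0)=\prod(1-w/p)^{\pm1}$, and expand the logarithms with $|p|>s$ to first order. The preceding bounds give
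$$\log\Big|\frac{Q(w)}{Q(0)}\Big|\le C\epsilon s+\sum_{\text{poles},\ |p|\le s}\log\frac s{|w-p|}\qquad(|w|\le s/2). \tag{10}$$

(c) *The circle.* Let $\Lambda=\min(\epsilon^{-1/2},L)$, and let $s$ be a large constant times $\Lambda L$. For $|z|=R\in[\Lambda L,2\Lambda L]$ and $|p|\le s$, we have $|\phi(z)|\le s/2$ and $|\phi(z)-p|\ge c\,\big|R-|f(p)|\big|$. Averaging over $R$, we find a circle on all of which the right side of (10) is at most $C\epsilon s=o(L)$. Finally $R\le2\epsilon^{3/2}N$, so this radius has all the stated properties. ∎

From now on $\tilde O(\eta^k)$ denotes a quantity bounded by $\eta^{k-o(1)}$. Since $R\le2L^2$, this notation absorbs fixed powers of $R$.

**Lemma 3.** *There are real $\lambda\to1$, complex $a\to0$ and $|\omega|=1$ such that, for $|z|\le R$,*
$$\frac{\Phi(z)-a}{1-\bar a\Phi(z)}=\omega\,e^{i\lambda(z+\psi(z))}, \tag{11}$$
*where $\psi$ is holomorphic, real on the real axis, and $\tilde O(\eta)$.*

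*Proof.* The number $S(R)$ is real and tends to $\frac12$. Define $\lambda>0$ by $S(R)=\lambda^2/2$. Then $S=\lambda^2/2+\tilde O(\eta)$ on $|z|=R$. For $a\in\mathbb C\cup\{\infty\}$, the function
$$q_a=\frac{\Phi'}{\Phi-a}-\frac{\Phi''}{2\Phi'}$$
solves the Riccati equation $q'+q^2+S/2=0$. Reflection gives $q_{1/\bar a}=\overline{q_a}$ on the real axis.

For any solution $q$, the deviations $\delta_\pm=q\mp i\lambda/2$ satisfy
$$\delta_\pm'=\mp i\lambda\delta_\pm-\delta_\pm^2+\tilde O(\eta)$$
on the circle. The propagator $e^{\mp i\lambda(z-t)}$ has modulus at most $1$ along descending arcs for $\delta_+$, and along ascending arcs for $\delta_-$. On such an arc,
$$\max|\delta_\pm|\le|\delta_\pm(\text{start})|+\pi R\max|\delta_\pm|^2+\tilde O(\eta).$$
By continuity, a deviation that starts as $\tilde O(\eta)$ remains so.

Choose $a$ with $q_a(iR)=i\lambda/2$. This is possible because $S$ has no pole at $iR$, so $\Phi'(iR)\ne0$. Descending on both sides gives $q_a=i\lambda/2+\tilde O(\eta)$ on the upper semicircle. At $z=R$, Lemma 1 then gives $\Phi'/(\Phi-a)\to i$ and $\Phi'/\Phi\to i$, so $a\to0$. Ascending from $\pm R$ gives $q_{1/\bar a}=-i\lambda/2+\tilde O(\eta)$.

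Let $W$ be the left side of (11). Then
$$W'/W=q_a-q_{1/\bar a}=i\lambda+\tilde O(\eta)$$
on the upper semicircle, and by reflection on the whole circle. Inside the circle, the zeros $z_j$ of $W$ lie above the real axis and its poles are the $\bar z_j$. Thus
$$\sum_j(z_j-\bar z_j)=\frac1{2\pi i}\oint z\,\frac{W'}W\,dz=\tilde O(\eta).$$
But $\Phi(z_j)=a\to0$, so Lemma 1 forces $\operatorname{Im}z_j\ge1$. Hence there are no zeros or poles. By the maximum principle $W'/W=i\lambda+\tilde O(\eta)$ in the whole disc, and integration gives (11). ∎

### 4.3 Local form of stationarity

Holomorphic variations cannot have compact support. The next lemma bounds the cost of cutting one off. Write $\partial=\partial/\partial z$, $\bar\partial=\partial/\partial\bar z$ and
$$T(h)=\operatorname{Re}\int_F|\Phi'|^2\,\overline{\Phi'}\;\partial h\;d^2z .$$

**Lemma 4.** *Let $u$ be smooth, supported in $|z|\le R$, and real on the real axis. Then $|T(\Phi'u)|\le CR^5\beta$, where $\beta=\sup_F|\Phi'\,\bar\partial u|$.*

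*Proof.* We first claim that $T(h)=0$ if $h$ is holomorphic in $F$, continuous on $\overline F$, and $h/\Phi$ is imaginary on $\partial F$. Transfer $h$ to the disc by $f_0$. By reflection, $h/B$ is analytic across the circle. So it equals $\overline H-H$ there, for some $H$ holomorphic near $\overline{\mathbb D}$. For small real $t$, the function $B_t=B+th/(1+tH)$ is holomorphic and equals $B(1+t\overline H)/(1+tH)$ on the circle. It is therefore a Blaschke product of degree $N$. The derivative of its energy at $t=0$ is $4T(h)$, which proves the claim.

Let $k=\bar\partial\,[(\Phi'u)\circ f]$ in $\mathbb H$, extended by zero. Then $|k|\le C\beta$, and $k$ is supported in $|w|\le CR$. Suppose first that $\int k\,d^2w=0$. Put
$$A(w)=\frac1\pi\int\frac{k(t)}{w-t}\,d^2t,\qquad A^*(w)=\overline{A(\bar w)} .$$
The function $A$ is continuous on the sphere, $\bar\partial A=k$, and $A^*$ is holomorphic in $\mathbb H$. The claim therefore applies to $h=\Phi'u-A\circ\phi+\Phi^2A^*\circ\phi$, and gives
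$$T(\Phi'u)=T(A\circ\phi-\Phi^2A^*\circ\phi).$$

We have $|A|\le CR\beta$, and $\|\partial A\|_2=\|k\|_2\le CR\beta$ by the isometry of the Beurling transform. By (7), the region $|z|\le C_1R$ contributes at most $CR^3\beta$ to the right side. Here $C_1$ is a large constant.

Outside this region, the vanishing integral of $k$ gives $|A|\le CR^3\beta|w|^{-2}$ and $|A'|\le CR^3\beta|w|^{-3}$, and likewise for $A^*$. Throughout $F$ we have $|z|\le CN$ and $|\phi|\ge c|z|$. The Schwarz–Christoffel formula gives $|\phi'|\le C(1+|\phi|^2/N^2)$, so $|\phi'||\phi|^{-3}\le C|z|^{-3}$. The outer contribution is thus at most
$$CR^3\beta\int_{F\cap\{|z|>R\}}\frac{|\Phi'|^2+|\Phi'|^4}{|z|^2}\,d^2z .$$
The part of this integral with $|z|\le\epsilon N$ is bounded, by (7). The rest is at most $CN/(\epsilon N)^2\le C$. So $|T(\Phi'u)|\le CR^3\beta$ in this case.

In general, Stokes' formula gives
$$M(u):=\int k\,d^2w=\frac1{2i}\int\Phi'u\,\phi'\,dx,\qquad |M(u)|\le CR^2\beta .$$
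Fix a smooth $u_1\ge0$ supported in the unit disc with $u_1(0)>0$, and let $u_2(z)=u_1(z-\pi/2)$. By Lemma 1, $|M(u_1)|\asymp1$ and $M(u_2)/M(u_1)\to i$. We can therefore cancel $M(u)$ by subtracting a real combination of $u_1,u_2$ with coefficients $O(R^2\beta)$. This changes $T(\Phi'u)$ by $O(R^2\beta)$ and replaces $\beta$ by $O(R^2\beta)$. The lemma follows. ∎

### 4.4 Proof of Theorem 4

*Reduction to a polynomial.* Put $R_1=\sqrt{RL}$, so that $R_1/L\to\infty$ and $R/R_1\to\infty$. Let $\psi_0$ be the Taylor polynomial of $\psi$ of degree
$$\ell=\lceil 2L/\log(R/4R_1)\rceil=o(L).$$
It has real coefficients, and $|\psi-\psi_0|\le2\eta^2$ on $|z|\le4R_1$. Give the polynomials of degree at most $\ell$ the supremum norm on that disc. By Bernstein's inequality, $D=d/dz$ has norm at most $\ell/4R_1\to0$ on this space.

*A test function.* Fix $x_1\in[-R_1,R_1]$ and put $Z=z-x_1$. We use the Gaussian-damped kernel of sampling theory (see Qian, 2003),
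$$V(z)=\frac{\sin(Z/4)}{\pi Z}\,e^{-Z^2/(16R_1)} .$$
Since $\operatorname{Re}Z^2=|Z|^2-2y^2$, on the annulus $R_1\le|Z|\le2R_1$ we have
$$e^{-|y|/4}\,\big|e^{-Z^2/(16R_1)}\big|\le e^{-R_1/16}\le\eta^3,\qquad e^{-|y|/2}\,(|V|+|V'|)\le C\eta^3. \tag{12}$$
Let $u=\kappa V$, where $\kappa$ is a real cutoff with bounded derivatives, equal to $1$ for $|Z|\le R_1$ and to $0$ for $|Z|\ge2R_1$. By (11), $|\Phi'|+|\Phi''|\le Ce^{-y/2}$ on the upper half of the support of $u$. Lemma 4 and (12) give $T(\Phi'u)=O(\eta^2)$.

Let $\Psi$ be a primitive of $\Phi'^2$ with $\Psi(0)$ bounded. Put $\Pi=\operatorname{Im}(\overline\Psi\Psi')$ on the real axis. We have
$$T(\Phi'u)=\operatorname{Re}\int_F\overline{\Psi'}\,Y\,d^2z,\qquad Y=\tfrac12\Psi''u+\Psi'\partial u .$$
Apply Stokes' formula to $\overline\Psi Y$. By (12), $\bar\partial Y=O(\eta^3)$ in $F$, and $\partial u=u_x+O(\eta^3)$ on the real axis. Hence
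$$T(\Phi'u)=\tfrac12\int\big(\tfrac12\Pi'u+\Pi u_x\big)dx+O(\eta^2)=\tfrac14\int\Pi u_x\,dx+O(\eta^2).$$
Using (12) once more, we obtain
$$\int_{x_1-R_1}^{x_1+R_1}\Pi\,V'\,dx=O(\eta^2). \tag{13}$$

*Linearization.* By (11), $\Phi(z)=\Phi_0(z+\psi(z))$, where $\Phi_0=(t+a)/(1+\bar at)$ with $t=\omega e^{i\lambda z}$. Writing $\lambda_j=j\lambda$,
$$\Phi_0'^2=\sum_{j\ge2}c_je^{i\lambda_jz},\qquad |c_2|\to1,\qquad |c_j|\le Cj^3|a|^{j-2}.$$
For real $|x|\le3R_1$, and with a suitable choice of $\Psi(0)$, it follows that
$$\Psi'=\sum_jc_je^{i\lambda_jx}\,\big(1+i\lambda_j\psi_0+2\psi_0'\big)+\tilde O(\eta^2),$$
$$\Psi=\sum_jc_je^{i\lambda_jx}\Big(\frac1{i\lambda_j}+\psi_0+(i\lambda_j+D)^{-1}\psi_0'\Big)+\tilde O(\eta^2).$$
The second line is checked by applying $i\lambda_j+D$ to each bracket. Multiplying out,
$$\Pi=\sum_j\frac{|c_j|^2}{\lambda_j}+\sigma(D)\psi_0'+\operatorname{Im}\sum_{j\ne k}e^{i(j-k)\lambda x}X_{jk}(x)+\tilde O(\eta^2).$$
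Here the $X_{jk}$ are polynomials whose suprema on $|z|\le4R_1$ have bounded sum, and
$$\sigma(D)=\sum_j|c_j|^2\Big(\frac2{\lambda_j}+\lambda_j(\lambda_j^2+D^2)^{-1}\Big).$$
In operator norm, $\sigma(D)=\frac32+o(1)$.

Insert this expansion into (13). For the terms with $j\ne k$, move the path to the semicircle $|Z|=R_1$, above the axis if $j>k$ and below it if $j<k$. By (12) their total is $O(\eta^2)$. Integrating the remaining terms by parts, we find that the polynomial $\Gamma=\sigma(D)\psi_0''$ satisfies
$$\int_{x_1-R_1}^{x_1+R_1}\Gamma\,V\,dx=\tilde O(\eta^2).$$
Indent the path below $Z=0$ and split the sine into two exponentials. Move the $e^{iZ/4}$ part to the upper semicircle and the other part to the lower one. By the residue theorem and (12), the integral equals $\Gamma(x_1)+O(\eta^2)$. Thus $\Gamma=\tilde O(\eta^2)$ uniformly on $[-R_1,R_1]$.

*The contradiction.* By the Bernstein–Walsh inequality, a polynomial of degree $\ell$ bounded by $1$ on $[-1,1]$ is bounded by $(4+\sqrt{17})^\ell$ on $|z|\le4$. Since $\ell=o(L)$, we get $\Gamma=\tilde O(\eta^2)$ on $|z|\le4R_1$. Inverting $\sigma(D)$ gives the same bound for $\psi_0''$, and hence for $\psi''$ on the unit disc. By (11),
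$$S=\frac{\lambda^2}2(1+\psi')^2+\frac{\psi'''}{1+\psi'}-\frac32\Big(\frac{\psi''}{1+\psi'}\Big)^2 .$$
Every term of $S'$ contains a derivative of $\psi$ of order at least two. Cauchy's estimates therefore give
$$\eta=|S'(0)|\le\eta^{2-o(1)},$$
which is impossible since $0<\eta\to0$. This proves Theorem 4. ∎

The same conclusion holds if the hypercolumn is cut along fixed lines into $k$ convex polygonal blocks, each covering $\mathbb D$, with degrees adding up to $N>k$. A minimizer of the total energy is a ground state in each block, and some block has degree at least $N/k$.

## 5 Summary

We have tested the prediction of a bounded number of wheels against the retinotopic energy of the holomorphic model, with a round retinal patch. For a round hypercolumn the prediction is exact: the ground state is a single wheel. For every convex polygon, including the square, ground states have between $cN$ and $N-1$ wheels. Even states within a factor $1+o(1)$ of the least energy place a positive fraction of their branching in every fixed small annulus around a corner. So the estimate of Y cannot be extended to these ground states. A bounded number of wheels in a square hypercolumn would have to come from another ingredient, such as the orientation term or a movable boundary.

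We have not treated the orientation term, non-holomorphic maps or positive temperature. The constant in Theorem 4 is not explicit, and the theorem gives no lower bound on the distance between wheels. It remains open whether a ground state of the square has $N-o(N)$ wheels.
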